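# Minimax estimation of network-adaptive penalties with longitudinal data: the role of the adjacency power

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Network-adaptive penalties are built from a covariate network whose edge weights are signed powers $\operatorname{sgn}(\rho)|\rho|^q$ of time-averaged correlations. The network is estimated in practice but treated as given in theory, and $q$ is set by convention. We ask how accurately its signed Laplacian, which determines the penalty, can be estimated from $N$ subjects when the correlations are not sparse. For $p$ Gaussian covariates observed at common times, with correlation matrices of bounded spectral norm, we find the minimax spectral-norm error up to constants for every $q\ge1$. The only exception is a logarithmic gap when $2<q<3$ and $p$ is near $N^2$. Consistent estimation is possible exactly when $N\gg p^{2/q}/\log p$ for $q\le2$, and exactly when $N\gg\log p$ for $q>2$. The cube is the smallest power whose error has order $\sqrt{\log p/N}$ however large $p$ is relative to $N$. When the spectral norm may grow, we determine the sample size needed for a small fixed relative error to within a factor $\log^2p$.

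**KEYWORDS** Connectivity; minimax rate; nonsmooth functional; power adjacency; signed Laplacian

## 1. Introduction

Covariate networks are widely used to guide penalized regression [1,2]. For time-varying coefficient models with longitudinal data, Fang et al. [3] use a network in two ways. Each coefficient function is penalized in inverse proportion to the connectivity of its covariate, and adjacent functions are drawn together by a signed Laplacian. When no network is available in advance, they build one from the cubes of time-averaged sample correlations. Their theory takes the network as given. This leaves two questions: how many subjects are needed to learn such a penalty, and does the choice of the cube matter? Powers of correlations are standard in network analysis [4], where the exponent is usually chosen from the shape of the degree distribution.

Existing results answer these questions only in part. Spectral-norm theory for thresholded covariance matrices [5,6] assumes sparsity and targets the matrix itself. The closest work is that of Fan, Rigollet and Wang [7]. They estimate one number, the largest row sum of $|\rho_{jk}|^q$, assuming that the rows are summable to a power smaller than $q$. Sums of absolute powers have also been studied in white noise and independent normal means models [8–10], where polynomial approximation gains logarithmic factors. Our target is a whole matrix. Its entries are estimated with dependent errors, and it is never a polynomial in the correlations, since it involves both $|\rho|^q$ and $\operatorname{sgn}(\rho)|\rho|^q$. To our knowledge, its minimax rate has not been determined for any $q$.

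We obtain this rate for Gaussian covariates under a bound on the largest eigenvalue alone, apart from the gap noted in the abstract. The rate changes form at $q=2$ and at $q=3$. For $q>2$, the eigenvalue bound supplies the row summability that [7] assumes. Our thresholding bound is then the familiar calculation of [5,7], and our lower bound for $p\gg N^2$ uses the construction of [7].

The main new work concerns $q\le2$, and $2<q<3$ with $p\ll N^2$. There we introduce a different estimator, bound its error in spectral norm, and prove a matching lower bound. The estimator combines smooth approximation [8,9] with Taylor expansion over independent subsamples (compare [11]). Its analysis iterates the masked covariance inequality of [12]. The lower bound uses priors whose characteristic functions agree near zero, as in [13].

Section 2 gives the estimators and their properties. Section 3 treats the cubic network of [3], and Section 4 concludes. Proofs are in the Appendices.

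## 2. Methods

### 2.1. The network and its estimation

Subject $i=1,\dots,N$ has covariates $X_{im}\in\mathbb R^p$ at common times $t_1,\dots,t_M$. Let $R_m$ be the correlation matrix at time $t_m$, and let $R=(\rho_{jk})=M^{-1}\sum_mR_m$. For $j\ne k$ put
$$a_{jk}=\operatorname{sgn}(\rho_{jk})|\rho_{jk}|^q,\qquad d_j=\sum_{k\ne j}|a_{jk}|.$$
The signed Laplacian $L$ has diagonal entries $d_j$ and off-diagonal entries $-a_{jk}$. Apart from the intercept, the penalty of [3] is
$$P(\beta)=\lambda_1\sum_j\frac{\|\beta_j\|}{d_j+\xi}+\frac{\lambda_2}2\int_0^1\beta(t)^\top L\beta(t)\,dt .$$
The spectral norm of $\hat L-L$ therefore controls the error in every connectivity and in the quadratic term.

Throughout, write
$$\delta=\sqrt{\log p/N},\qquad h=1/\sqrt{N\log p}.$$
Let $\varphi_+(x)=|x|^q$ and $\varphi_-(x)=\operatorname{sgn}(x)|x|^q$. Square brackets denote entrywise application, and $\circ$ denotes the entrywise product. Then
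$$L=\operatorname{diag}(\varphi_+[R]\mathbf 1)-\varphi_-[R]. \tag{1}$$

*Thresholded estimator.* Let $r_{jk}$ be the average of the $M$ sample correlations. The estimator $\hat L^{\rm th}$ is the Laplacian built from $r_{jk}I(|r_{jk}|>2C_0\delta)$, where $C_0\ge1$ is a large constant.

*Expansion estimator, for $1\le q<3$.* Fix an even Schwartz function $G$ whose Fourier transform is nonnegative, supported in $[-1,1]$, and equal to one near zero. For $\varphi=\varphi_\pm$, define
$$F_0=\varphi*G,\qquad F(x)=F_0(x)-\{F_0(0)+F_0'(0)x\}\frac{G(x)}{G(0)},\qquad \Phi(x)=b^qF(x/b),$$
where $b=C_1h$ and $C_1$ is a large constant.

Remove the means by forming the differences $(X_{2i,m}-X_{2i-1,m})/\sqrt2$, and divide these into three equal groups.

1. The first group estimates each variance at each time. The other two groups are standardized by these estimates.
2. The second group gives a time-averaged second-moment matrix. Thresholding its entries at $2C_0\delta$ gives $\tilde S$.
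3. The third group is cut into $J=\lceil\log p\rceil$ equal batches, with time-averaged second-moment matrices $\hat S_1,\dots,\hat S_J$. Their mean is $\hat S_0$.

Set
$$\hat\varphi=\Phi[\tilde S]+\Phi'[\tilde S]\circ(\hat S_0-\tilde S)+\sum_{u=2}^J\frac{\Phi^{(u)}[\tilde S]}{u!}\circ(\hat S_1-\tilde S)\circ\cdots\circ(\hat S_u-\tilde S). \tag{2}$$
The estimator $\hat L^{\rm ex}$ is obtained by replacing $\varphi_\pm[R]$ with $\hat\varphi_\pm$ in (1).

### 2.2. Asymptotic properties

We use the following conditions.

(C1) Subjects are independent and identically distributed, and $M$ is fixed. Each $X_{im}$ is Gaussian with unknown mean and unknown positive variances. Dependence between visits is arbitrary.

(C2) $\|R_m\|\le\Lambda$ for all $m$.

(C3) $p\ge p_0$ and $\log p\le c_0N$, for a large constant $p_0$ and a small constant $c_0$.

Condition (C2) allows every correlation to be nonzero. It holds with $\Lambda=10$ in the simulations of [3]. Let $\mathcal P(\Lambda)$ be the class of distributions satisfying (C1) and (C2). Define the minimax error
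$$\mathcal R_q=\inf\Big\{e:\ \text{some }\hat L\text{ has }\Pr(\|\hat L-L\|\le e)\ge\tfrac34\text{ throughout }\mathcal P(\Lambda)\Big\}.$$

**Theorem 2.1.** *Fix $q\ge1$, $\Lambda>1$ and $0<\varepsilon\le1/2$, and assume (C3). The following hold with constants depending only on $q,\Lambda,M,\varepsilon$.*

*(a) If $1\le q\le2$, then*
$$\mathcal R_q\asymp p\,(p+N\log p)^{-q/2}+p^{1-q/2}\delta .$$

*(b) If $2<q<3$, then*
$$\mathcal R_q\asymp\begin{cases}\min(p,N\log p)\,h^q+\delta,&p\le N^{2-\varepsilon},\\ \delta^{q-2},&p\ge N^{2+\varepsilon}.\end{cases}$$
*Between these two ranges, $ch^{q-2}\le\mathcal R_q\le C\delta^{q-2}$.*

*(c) If $q\ge3$, then $\mathcal R_q\asymp\delta$.*

*The estimator $\hat L^{\rm ex}$ attains (a) when $p\le N\log p$, and attains the first rate in (b). The zero matrix attains (a) when $p>N\log p$. The remaining upper bounds are attained by $\hat L^{\rm th}$.*

The rates have a common explanation. Correlations of size $h$ cannot be resolved, even in aggregate, and (C2) lets a row contain about $\min(p,h^{-2})$ of them. Their total weight is automatically small when $q>2$. It is always dominated by the entrywise error $\delta$ only when $q\ge3$.

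Part (b) also shows a second transition. The rate is $(N\log p)^{-(q-2)/2}$ for $N\log p\le p\le N^{2-\varepsilon}$, and the logarithm moves to the numerator once $p\ge N^{2+\varepsilon}$.

**Corollary 2.2.** *Fix $q\ge1$, $M$ and $\Lambda>1$, and let $p\to\infty$. For $q\le2$, $\mathcal R_q\to0$ if and only if $N\gg p^{2/q}/\log p$. For $q>2$, $\mathcal R_q\to0$ if and only if $N\gg\log p$.*

The required sample size thus falls from $p/\log p$ at $q=2$ to $\log p$ at every larger power.

Large modules or common factors make $\Lambda$ grow, and then relative error is the natural criterion. Let $N_q^*$ be the least $N$ for which some estimator satisfies
$$|x^\top(\hat L-L)x|\le e\,x^\top(I+L)x\quad\text{for all }x \tag{3}$$
with probability at least $3/4$ throughout $\mathcal P(\Lambda)$. Taking coordinate vectors in (3) gives every $d_j+\xi$ to relative error $e\max(1,1/\xi)$. Put
$$N_0=\begin{cases}p^{2/q},&1\le q\le2,\\ \min\{\Lambda^{2/(q-2)},\,p^{2/q}\},&q>2.\end{cases}$$

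**Theorem 2.3.** *Fix $q\ge1$ and a sufficiently small $e>0$. For $p\ge p_0$ and $2\le\Lambda\le p$,*
$$c\max\{\Lambda^{2/q}\log p,\ N_0/\log p\}\le N_q^*\le CN_0\log p,$$
*with constants depending only on $q,M,e$. The upper bound is attained by $\hat L^{\rm th}$. In particular, with no restriction on the correlations ($\Lambda=p$), $N_q^*\asymp p^{2/q}\log p$.*

### 2.3. Computation

Both estimators are explicit. Forming the second-moment matrices takes $O(NMp^2)$ operations. Formula (2) also requires $J$ derivatives of a fixed function at $p^2$ points.

The matrix $\hat L^{\rm th}$ is itself a signed Laplacian. The matrix $\hat L^{\rm ex}$ need not be positive semidefinite. Setting its negative eigenvalues to zero makes the penalty convex and at most doubles the error, because $L\succeq0$.

## 3. The cubic network

For $q=3$ and fixed $\Lambda>1$, Theorem 2.1 gives the rate $\sqrt{\log p/N}$. This is the order of the largest error among the individual sample correlations. No smaller power has this rate for all $N$ and $p$. For general $\Lambda$, Theorem 2.3 shows that $\min(\Lambda^2,p^{2/3})$ subjects are necessary and sufficient for (3), up to logarithmic factors.

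These results support the choice of the cube in [3]. The threshold used there, a 95% null quantile, is however too low in high dimensions.

**Proposition 3.1.** *Let $M=1$ and $R=I$ in (C1), and let $N,p\to\infty$. Use the edge weights $r_{jk}^3I(|r_{jk}|>\tau)$, where $\sqrt N\tau\to z\in[0,\infty)$. Then $d_1=0$, whereas*
$$\hat d_1=\{1+o_p(1)\}\,c_z\,pN^{-3/2},\qquad c_z=E\{|\zeta|^3I(|\zeta|>z)\},\quad\zeta\sim\mathcal N(0,1).$$

A fixed-level threshold therefore misses the minimax rate when $p\gg N\sqrt{\log p}$, and is inconsistent when $p\gtrsim N^{3/2}$. Raising the threshold to $2C_0\delta$ removes both problems.

## 4. Conclusion

The adjacency power determines whether a network-adaptive penalty can be learned in high dimensions. For Gaussian covariates with bounded spectrum, powers up to two require polynomially many subjects, and larger powers require logarithmically many. The cube is the first power that is always as easy to estimate as the individual correlations.

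Two gaps remain. Theorem 2.1(b) leaves a factor $(\log p)^{q-2}$ when $p=N^{2+o(1)}$, and Theorem 2.3 leaves a factor of at most $\log^2p$. Our results concern the penalty itself. Their effect on the fitted regression, and extensions to heavy tails or subject-specific observation times, are not addressed here.

## Appendices

### Appendix 1. Proofs of the upper bounds

For symmetric $B$, let $|B|_{\rm row}$ be the largest Euclidean norm of a row, and put $\|B\|_\star=\|B\|+\|B\mathbf 1\|_\infty$. Then $\|B\|_\star\le2\max_j\sum_k|B_{jk}|$. By (1), it suffices to estimate both $\varphi_+[R]$ and $\varphi_-[R]$ in $\|\cdot\|_\star$.

We use three elementary facts.

First, $R^2\preceq\Lambda R$ gives $|R|_{\rm row}^2\le\Lambda$, and likewise for each $R_m$. For any $n$ entries of a vector of bounded Euclidean norm, Hölder's inequality gives
$$\sum|x_k|^a\le Cn^{(1-a/2)_+},\qquad a\ge0. \tag{A1}$$

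Second, let $W$ be an average, over $n$ independent subjects and $M$ visits, of products of two centred Gaussian variables with standard deviations at most $a$ and $a'$. Bernstein's inequality gives, for $\ell\ge2$,
$$\|W-EW\|_{L^\ell}\le Caa'(\sqrt{\ell/n}+\ell/n). \tag{A2}$$
Taking $\ell\asymp\log p$ controls the maximum of $Mp^2$ such variables. In particular, under (C3), $\max_{j,k}|r_{jk}-\rho_{jk}|\le C_0\delta$ with probability at least $0.99$. Here $C_0$ does not depend on $\Lambda$.

Third, suppose $|x-y|\le C_0\delta$ and $\tilde x=xI(|x|>2C_0\delta)$. Then
$$|\tilde x-y|\le3\min(|y|,C_0\delta),\qquad \tilde x\ne0\ \Rightarrow\ |y|\ge C_0\delta\ \text{ and }\ 0<\tilde x/y\le2. \tag{A3}$$

**The thresholded and zero estimators.** By (A3), each edge weight of $\hat L^{\rm th}$ is zero or has the correct sign, and
$$|\hat a_{jk}-a_{jk}|\le C|\rho_{jk}|^{q-1}\min(|\rho_{jk}|,\delta). \tag{A4}$$
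For $q>2$ this is at most $C\rho_{jk}^2\delta^{\min(1,q-2)}$. Summing over a row gives $\|\hat L^{\rm th}-L\|\le C\Lambda\delta^{\min(1,q-2)}$.

For $q\le2$, (A1) gives $\|L\|\le Cp^{1-q/2}$. This proves the upper bound in Theorem 2.1(a) when $p>N\log p$.

**Upper bound in Theorem 2.3.** Because the signs agree,
$$x^\top(\hat L^{\rm th}-L)x=\sum_{j<k}(|\hat a_{jk}|-|a_{jk}|)\{x_j-\operatorname{sgn}(\rho_{jk})x_k\}^2 .$$
Let $t=C\delta/e$. By (A4), edges with $|\rho_{jk}|\ge t$ contribute at most $e\,x^\top Lx$ in absolute value. The other edges contribute at most $Cpt^q|x|^2$, and for $q>2$ also at most $C\Lambda t^{q-2}|x|^2$. Hence (3) holds when $N\ge CN_0\log p$. ∎

The expansion estimator requires three lemmas.

**Lemma A.1.** *For $1\le q<3$, we have $F(0)=F'(0)=0$, $|F-\varphi|\le C$, and*
$$|F^{(u)}(x)|\le C^u(1+|x|)^{(q-u)_+}\qquad(u\ge1).$$
*If $q>2$, then also $|F(x)-\varphi(x)|\le Cx^2$.*

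*Proof.* Let $r=\lceil q\rceil-1$. Then $\varphi^{(r)}$ is globally Hölder with exponent $q-r\in(0,1]$. The kernel $G$ has integral one and vanishing higher moments. Taylor's formula therefore gives $|F_0-\varphi|\le C\int|y|^q|G(y)|\,dy$.

For $u\le r$, the derivative bound for $F_0$ follows from $F_0^{(u)}=\varphi^{(u)}*G$. For $u>r$,
$$F_0^{(u)}(x)=\int\{\varphi^{(r)}(x-y)-\varphi^{(r)}(x)\}\,G^{(u-r)}(y)\,dy .$$
Integration by parts in the Fourier inversion formula gives $(1+y^4)|G^{(j)}(y)|\le C(1+j)^4$. This bounds the last integral, and also the derivatives of the correction $F-F_0$, by $C^u$.

Since $G'(0)=0$, the correction makes $F(0)=F'(0)=0$. The final claim follows from Taylor's formula for $|x|\le1$, and from $|F-\varphi|\le C$ otherwise. ∎

**Lemma A.2** ([12, Theorem 1.1])**.** *Let $p\ge3$. Let $\hat\Sigma$ be the second-moment matrix of $n$ independent $\mathcal N_p(0,\Sigma)$ vectors. For every fixed symmetric $B$,*
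$$\{E\|B\circ(\hat\Sigma-\Sigma)\|^2\}^{1/2}\le C\|\Sigma\|\Big\{|B|_{\rm row}\sqrt{\frac{\log p}n}+\|B\|\frac{\log p\,\log(np)}n\Big\}.$$

For $n\ge\log p$, the same bound holds with $\|\cdot\|_\star$ on the left. Indeed, the $j$th row sum is a centred average of products $X_{ij}\langle B_j,X_i\rangle$, where $B_j$ is the $j$th row, so (A2) applies. The triangle inequality extends the bound to averages over visits.

**Setting for the expansion estimator.** The remaining cases are $q\le2$ with $p\le N\log p$, and $2<q<3$ with $p\le N^{2-\varepsilon}$. In both, $p\le N^{2-\varepsilon}$. Put
$$\nu=\min(p,N\log p),\qquad\kappa=p^{(1-q/2)_+},\qquad\omega=\delta\log p\,\log(Np).$$
We will show that, for each choice of $\varphi$, with probability at least $0.9$,
$$\|\hat\varphi-\varphi[R]\|_\star\le C(\nu h^q+\kappa\delta). \tag{A5}$$

Since $N\ge\sqrt p$, we have $\omega\le C(\log N)^{5/2}N^{-1/2}$. Hence, for $p\ge p_0$,
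$$\nu\ge p^{1/2+\varepsilon/4},\quad\delta\sqrt\nu\le\log p,\quad\omega^2\sqrt p\le1,\quad\omega\sqrt\nu\le C\log^3p. \tag{A6}$$
For the last inequality, note that $\omega\sqrt p\le1$ when $N\ge p^{5/4}$, and that $\log(Np)\le3\log p$ otherwise.

Condition on the first two groups. The standardized observations at visit $m$ have covariance $D_mR_mD_m$, with $D_m$ diagonal. Let $S=(s_{jk})$ be the average of these matrices over visits. With probability at least $0.98$, we have $\|D_m-I\|\le C\delta\le1$ for all $m$, and (A3) applies to every entry of $\tilde S$. We work on this event. It gives the following:

- $|S|_{\rm row}\le C$ and $|S-R|_{\rm row}\le C\delta$.
- Each row of $\tilde S$ has at most $C\nu$ nonzero entries. These satisfy $b\le|\tilde s_{jk}|\le2|s_{jk}|$ once $\log p\ge C_1$.
- The matrix $\Delta=S-\tilde S$ has entries bounded by $C\delta$, and $|\Delta|_{\rm row}\le C\min(1,\delta\sqrt p)\le C\delta\sqrt\nu$.

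The matrices $E_a=\hat S_a-S$, $1\le a\le J$, are conditionally independent and centred. Each is based on $n\asymp\delta^{-2}\ge\log p$ observations.

**Lemma A.3.** *Fix $0<\alpha\le1/2$. For $p\ge p_0$, every fixed symmetric $B$ and every $1\le v\le J$,*
$$\{E\|B\circ E_1\circ\cdots\circ E_v\|_\star^2\}^{1/2}\le(C_\alpha\delta)^v\{p^{2\alpha}|B|_{\rm row}+\omega^v\|B\|\}.$$

*Proof.* Write $B_v$ for the product, and let $\ell=1/\alpha$. By (A2), each entry of $E_a$ has $L^\ell$ norm at most $C'\delta$, with $C'$ depending on $\alpha$. By independence and Minkowski's inequality in $L^{\ell/2}$, the Euclidean norm of each row of $B_v$ has $L^\ell$ norm at most $(C'\delta)^v|B|_{\rm row}$. Taking the maximum over $p$ rows costs a factor $p^{1/\ell}$, so
$$\{E|B_v|_{\rm row}^2\}^{1/2}\le p^\alpha(C'\delta)^v|B|_{\rm row}.$$

Let $y_v$ be the left side of the lemma, with $y_0=\|B\|$. Applying Lemma A.2 conditionally on $B_{v-1}$ gives
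$$y_v\le C\delta\sqrt{\log p}\;p^\alpha(C'\delta)^{v-1}|B|_{\rm row}+C\delta\omega\,y_{v-1}.$$
Since $\sqrt{\log p}\le p^\alpha$ and $\omega\le1$, induction proves the claim with $C_\alpha=2\max(C,C')$. ∎

**Proof of (A5).** Choose $\alpha\le\varepsilon/16$, and also $\alpha\le(q-2)/16$ if $q>2$. The constants $C$ below may depend on $\alpha$ but not on $C_1$, which is chosen last. Note that $\delta/b=(\log p)/C_1$.

*Bias.* The mean value theorem, the Cauchy–Schwarz inequality and (A1) give
$$\|\varphi[S]-\varphi[R]\|_\star\le C\kappa\delta.$$
By Lemma A.1, the absolute row sums of $\Phi[S]-\varphi[S]$ are at most $Cpb^q$, and for $q>2$ also at most $Cb^{q-2}$. They are therefore at most $C\nu b^q$.

The conditional mean of (2) is the Taylor polynomial of $\Phi$ of degree $J$, centred at $\tilde S$ and evaluated at $S$. For large $C_1$, each entry of its remainder is at most
$$b^q\frac{(C\delta/b)^{J+1}}{(J+1)!}\le b^q(C/C_1)^{J+1}\le b^q/p.$$
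The total bias is thus at most $C(\nu b^q+\kappa\delta)$.

*The linear term.* The matrix $B=\Phi'[\tilde S]$ vanishes where $\tilde S$ does. Its other entries are at most $C|s_{jk}|^{q-1}$ in absolute value. By (A1), $|B|_{\rm row}\le C\kappa$ and $\|B\|\le C\nu^{(3-q)/2}$. Lemma A.2 with $n\asymp N$ bounds the root mean square of $\|B\circ(\hat S_0-S)\|_\star$ by
$$C\kappa\delta+C\delta\,(\omega\sqrt\nu)\,\nu^{1-q/2}.$$

If $q>2$, the second term is $O(\delta)$ by (A6). If $q\le2$, then $\nu=p$, and the second term is $O(\kappa\delta)$ when $N\ge p^{5/4}$. When $N<p^{5/4}$, it is at most
$$C\kappa\delta\log^3p\le C\kappa\,ph^2\le Cph^q.$$
Here we used $ph^2/\delta\ge p^{3/8}(\log p)^{-3/2}$ and $ph^2\le1$.

*Higher terms.* Write $\hat S_a-\tilde S=\Delta+E_a$. The centred part of the $u$th product in (2) is a sum of fewer than $2^u$ terms
$$B\circ E_{a_1}\circ\cdots\circ E_{a_v},\qquad B=\Phi^{(u)}[\tilde S]\circ\Delta^{\circ(u-v)},\quad1\le v\le u.$$
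If $u=2<q$, set aside for now the entries of $B$ where $\tilde s_{jk}\ne0$. By Lemma A.1, all remaining entries are bounded by $\beta=C^ub^{q-u}\delta^{u-v}$. Hence $|B|_{\rm row}\le\beta\sqrt p$.

- If $v\ge2$, then $\omega^v\|B\|\le\omega^2p\beta\le\beta\sqrt p$.
- If $v=1$, then $B$ contains a factor $\Delta$, so $|B|_{\rm row}\le\beta\sqrt\nu$. Consequently $\omega\|B\|\le\omega\sqrt{p\nu}\,\beta\le C\beta\sqrt p\log^3p$.

By Lemma A.3, the root mean squares of all these terms, divided by $u!$, sum to at most
$$b^qp^{1/2+2\alpha}\sum_{u\ge2}\frac{(C\delta/b)^u}{u!}\le b^qp^{1/2+2\alpha+C/C_1}.$$
Choose $C_1\ge8C/\varepsilon$. By (A6), this is at most $\nu b^q$.

The entries set aside form a matrix $B$ with at most $C\nu$ nonzero entries per row, each bounded by $C|s_{jk}|^{q-2}\delta^{2-v}$. Hence
$$|B|_{\rm row}\le C\delta^{2-v}\nu^{(3-q)/2},\qquad\|B\|\le C\sqrt\nu\,|B|_{\rm row}.$$
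Lemma A.3 and (A6) bound their contribution by
$$C\delta^2p^{2\alpha}\nu^{(3-q)/2}\le C\delta\,(\log p)\,p^{2\alpha-(q-2)/4}\le C\delta.$$

Markov's inequality now gives (A5). This completes the upper bounds in Theorem 2.1. ∎

### Appendix 2. Proofs of the lower bounds and remaining results

In all constructions the covariates are constant over time. Any covariates not mentioned are independent standard normal variables.

**Lemma A.4.** *Fix $q\ge1$ and $\Lambda_0>1$, and assume (C3). There are positive constants $c,\eta,s_0$, depending only on $q$ and $\Lambda_0$, with the following property. Let $g\ge1$ and $s\ge s_0$ be integers, let $n=gs$, and let $\sigma>0$. Suppose that*
$$2n\le p,\qquad\Lambda_0g\le\Lambda,\qquad s\sigma^2\le\eta,\qquad\sigma\le h/5.$$
*Then no estimator satisfies*
$$|x^\top(\hat L-L)x|\le c\,(n\sigma^q|x|^2+x^\top Lx)\quad\text{for all }x \tag{A7}$$
*with probability at least $3/4$ throughout $\mathcal P(\Lambda)$.*

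*Proof.* We construct two priors that separate a bilinear form in $L$ but give nearly the same distribution of the data.

*Priors.* Away from zero, the Fourier transform of $x_+^q$ is $\Gamma(q+1)(iy)^{-q-1}$, which does not vanish. There is therefore a real Schwartz function $w$, with Fourier transform supported in $\{1\le|y|\le2\}$, such that $\int x_+^qw(x)\,dx\ne0$. Normalize it so that $\int|w|=2$.

The positive and negative parts of $w$ are then probability densities with a common mean $\mu$. Mix each equally with a point mass at $-\mu$. This gives centred laws $\pi_0,\pi_1$ with all moments finite and with different values $\theta_a=\int x_+^q\,d\pi_a$.

Let $\phi_t$ be the $\mathcal N(0,t^2)$ density. The inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ gives
$$\|w*\phi_t\|_1\le C\exp(-t^2/4),\qquad t\ge1. \tag{A8}$$

Under prior $a$, let the $n\times s$ matrix $B$ have independent entries, each distributed as $\sigma$ times a draw from $\pi_a$. Let $Z\sim\mathcal N_s(0,I)$ and $Y=BZ+\epsilon$, where $\epsilon\sim\mathcal N_n(0,I)$ is independent. The covariates are the $n$ coordinates of $Y$ and $g$ copies of each coordinate of $Z$.

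*Membership in the class.* All variances are at least one, so $\|R\|\le(\sqrt g+\|B\|)^2$. For independent centred entries, Latała's theorem [14] states that
$$E\|B\|\le C\Big\{\max_j\Big(\sum_kEB_{jk}^2\Big)^{1/2}+\max_k\Big(\sum_jEB_{jk}^2\Big)^{1/2}+\Big(\sum_{j,k}EB_{jk}^4\Big)^{1/4}\Big\}.$$
Hence $E\|B\|\le C\sigma\sqrt n\le C\sqrt{g\eta}$. For small $\eta$, we have $\|R\|\le\Lambda$ with prior probability at least $0.99$.

*Separation.* Let $y$ and $z$ be the indicator vectors of the $Y$-covariates and the $Z$-covariates. Then
$$T:=\frac{(z-y)^\top Lz}{2n}=\frac gn\sum_{j,k}\frac{(B_{jk})_+^q}{(1+|B_j|^2)^{q/2}}.$$
Without the denominators, the right side has mean $n\sigma^q\theta_a$ and standard deviation at most $Cn\sigma^q/s$. Removing the denominators changes it by at most $C\eta n\sigma^q$ in expected absolute value. For small $\eta$ and large $s_0$, with probability at least $0.98$,
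$$|T-n\sigma^q\theta_a|\le n\sigma^q|\theta_1-\theta_0|/8. \tag{A9}$$

Edges between copies of the same variable contribute nothing to $z^\top Lz$. Thus
$$z^\top Lz\le g\sum_{j,k}|B_{jk}|^q,\qquad y^\top Ly\le z^\top Lz+2\sum_{j\ne j'}|\langle B_j,B_{j'}\rangle|^q.$$
The Marcinkiewicz–Zygmund inequality gives $E|\langle B_j,B_{j'}\rangle|^q\le C(s\sigma^4)^{q/2}\le C\sigma^q$. Both quadratic forms are therefore at most $Cn^2\sigma^q$ with probability at least $0.99$.

We may take $\hat L$ symmetric. With $H=n\sigma^qI+L$, (A7) implies
$$|x^\top(\hat L-L)x'|\le c\,(x^\top Hx)^{1/2}(x'^\top Hx')^{1/2}.$$
Taking $x=z-y$ and $x'=z$ yields an estimate of $T$ with error at most $Ccn\sigma^q$. For small $c$, (A9) then gives a test between the two priors with each error probability at most $0.25+0.04$.

*Indistinguishability.* Condition on the observations of $Z$. By (C3), outside an event of probability $1/p$, every coordinate of $Z$ has sum of squares at most $2N$.

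Change the prior from $\pi_0$ to $\pi_1$ one entry of $B$ at a time. Given the other entries, the least-squares estimate of that entry is sufficient, and it is normal with variance at least $1/(2N)$. Apply (A8) with
$$t^2\ge1/(2N\sigma^2)\ge12\log p.$$
Each change moves the law of the data by at most $Cp^{-3}$ in total variation. There are at most $p^2$ changes, so the two mixtures are within $C/p$ of each other. This contradicts the existence of the test. ∎

**Lower bounds in Theorem 2.1.** There are three constructions.

*Many weak correlations.* Apply Lemma A.4 with $g=1$ and $\Lambda_0=\Lambda$. For $q\le2$, take $s=\lfloor p/2\rfloor$ and $\sigma=\min(h/5,\sqrt{\eta/p})$. This gives
$$\mathcal R_q\ge cp\,(p+N\log p)^{-q/2}.$$
For $q>2$, take $s=\lfloor\min(p,h^{-2})/2\rfloor$ and $\sigma=h\min(1/5,\sqrt\eta)$. This gives
$$\mathcal R_q\ge c\min(p,N\log p)\,h^q$$
for all $N,p$ satisfying (C3).

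*One perturbed row.* Let $s\in(p/4,p/2]$ be a power of two. Let $O$ be a normalized $s\times s$ Hadamard matrix if $q\le2$, and the identity if $q>2$. Put $t_0=(\sqrt\Lambda-1)/2$. Under $P_0$, let $Y=t_0OZ+\epsilon$, with $Z$ and $\epsilon$ as before. Under $P_j$, multiply row $j$ of $t_0O$ by $1+c\delta$.

These distributions belong to $\mathcal P(\Lambda)$, and the coordinates of $Y$ are uncorrelated. A row of length $t$ gives its covariate the connectivity
$$\{t^2/(1+t^2)\}^{q/2}\sum_k|O_{jk}|^q .$$
The Laplacians under $P_1,\dots,P_s$ are therefore separated by a constant times $p^{(1-q/2)_+}\delta$. For $N$ subjects, $\mathrm{KL}(P_j,P_0)=\tfrac12t_0^2c^2\log p$. For small $c$, Fano's inequality gives $\mathcal R_q\ge c'p^{(1-q/2)_+}\delta$.

*A few hidden correlations.* Suppose $p\ge N^{2+\varepsilon}$. Following [7], compare $R=I$ with the following mixture. The first covariate has correlation $\rho=c\delta$ with a uniformly chosen set $U$ of $s=\lfloor\delta^{-2}\rfloor$ others, and all other correlations vanish. Then $\|R\|\le1+c\le\Lambda$ for small $c$, and $d_1\asymp\delta^{q-2}$.

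Let $U'$ be an independent copy of $U$. Gaussian integration gives the equality below, and comparison of the hypergeometric law with the binomial gives the last inequality:
$$1+\chi^2=E(1-\rho^2|U\cap U'|)^{-N}\le E\exp(2N\rho^2|U\cap U'|)\le\exp\Big(\frac{s^2p^{2c^2}}{p-1}\Big).$$
Since $s^2\le N^2\le p^{2/(2+\varepsilon)}$, the divergence tends to zero for small $c$. Hence $\mathcal R_q\ge c'\delta^{q-2}$.

Together these prove all the lower bounds. ∎

**Proof of Corollary 2.2.** Assume first that (C3) holds. For $q\le2$, the first term in Theorem 2.1(a) tends to zero exactly when $N\log p\gg p^{2/q}$. The second term then also tends to zero, because $2/q>2-q$. For $q>2$, we have $c\delta\le\mathcal R_q\le C\delta^{\min(1,q-2)}$.

If $\log p>c_0N$, then $\mathcal R_q$ is bounded away from zero. This follows from the bound at $N=\lceil\log p/c_0\rceil$, because $\mathcal R_q$ is non-increasing in $N$. ∎

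**Lower bounds in Theorem 2.3.** Take $g=\lfloor\Lambda/2\rfloor$ copies of a standard normal variable $Z$, and $p-g$ further covariates $Y_j$. Under $P_0$, the $Y_j$ are independent noise. Under $P_j$, add $g^{-1/q}Z$ to $Y_j$ only. Then $\|R\|\le g+1\le\Lambda$.

Under $P_j$, the connectivity of $Y_j$ lies in $[2^{-q/2},1]$, and every other $Y$-covariate has connectivity zero. For small $e$, an estimator satisfying (3) therefore identifies $j$. Since $\mathrm{KL}(P_j,P_0)=Ng^{-2/q}/2$, Fano's inequality gives
$$N_q^*\ge c\Lambda^{2/q}\log p.$$

This also gives $N_q^*\ge cN_0/\log p$ when $N_0\le C\log^2p$. Otherwise put $N=\lfloor N_0/(25\log p)\rfloor$, which satisfies (C3) for large $C$. Apply Lemma A.4 with $\Lambda_0=2$ and the following parameters:

- for $q\le2$, take $g=1$, $s=\lfloor p/2\rfloor$ and $\sigma^2=\eta/N_0$;
- for $q>2$, take $g=\lfloor N_0^{q/2-1}/2\rfloor$, $s=\lfloor\eta N_0\rfloor$ and $\sigma^2=1/N_0$.

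We may assume $\eta\le1$. In both cases the hypotheses of the lemma hold, and $n\sigma^q$ is bounded below by a positive constant depending only on $q$. For small $e$, (3) then implies (A7), which is impossible. Hence $N_q^*>N$. ∎

**Proof of Proposition 3.1.** Given the observations of the first covariate, $r_{12},\dots,r_{1p}$ are independent. Each is distributed as one coordinate of a uniform point on the unit sphere in $\mathbb R^{N-1}$. Thus $\sqrt Nr_{1k}$ converges to $\mathcal N(0,1)$, together with all its moments.

The variables $N^{3/2}|r_{1k}|^3I(|r_{1k}|>\tau)$ therefore have mean $c_z+o(1)$ and bounded variance. Chebyshev's inequality for their sum gives the result. ∎
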